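# On Pooling Pseudo-Posteriors into True Posteriors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Raising the likelihood to a power $\alpha<1$ gives a pseudo-posterior which is Hellinger consistent under Kullback–Leibler support alone. We show that, for any prior on densities, the normalised geometric mean of $k$ independent draws with $\alpha=1/k$ is an exact draw from a true posterior. Its prior is explicit and depends on the data only through the sample size. For $k\ge2$ this true posterior has Hellinger rates bounded by prior mass alone. If the true density is at most $B>1$ times every density in the model, it obeys a Kullback–Leibler oracle inequality in expectation, with leading constant one and for all priors, if and only if $k\ge 2B+1$. No pseudo-posterior with a fixed power has this property. For normal means under squared error, the pseudo-posterior mean is always admissible when $1/\alpha$ is an integer, and for every non-Gaussian prior it is inadmissible outside a discrete set of rational powers.

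KEYWORDS: admissibility, Bayes nonparametrics, consistency, fractional posterior, oracle inequality.

## 1. Introduction

A central question in Bayesian density estimation is what must be asked of a prior beyond support. Schwartz (1965) showed that weak consistency needs only positive mass on each Kullback–Leibler neighbourhood of the true density, which we call condition (A). Hellinger consistency needs more, as the counter-example in Barron, Schervish and Wasserman (1999) shows. Their sufficient conditions, like those of Ghosal, Ghosh and Ramamoorthi (1999) and Walker (2004), limit the complexity of the prior. Work on removing such limits for particular models continues; see Bariletto and Walker (2026).

Walker and Hjort (2001), from now on WH, took another route. They replaced the likelihood by its square root and proved that the resulting pseudo-posterior is Hellinger consistent under (A) alone. Rates for general powers $\alpha<1$ were given by T. Zhang (2006) and Bhattacharya, Pati and Yang (2019). WH wanted to carry these guarantees back to true posteriors, meaning those obtained from the full likelihood and a prior which does not involve the observed values. They treated several priors by separate arguments, some using priors which depend on the sample size.

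In general, tempering is regarded as a departure from Bayesian inference. Its estimators have no automatic claim to admissibility, and its credible intervals are too wide by a factor $\alpha^{-1/2}$ unless rescaled (L'Huillier et al., 2023). One can read the pseudo-posterior as a true posterior for the sampling density $f^\alpha/\int f^\alpha$ (Wilson and Izmailov, 2020; Y. Zhang, 2024). But when $f$ is the true density, this sampling density is generally the wrong one.

Here we give a passage back to true posteriors which works for every prior. Draw two densities independently from the pseudo-posterior of WH and normalise their geometric mean. The result is exactly a draw from a true posterior, and the same holds for $k$ draws at power $1/k$. This pooled posterior keeps the Hellinger guarantees of the pseudo-posterior and improves on it in two ways. Under a one-sided bound on likelihood ratios it satisfies an oracle inequality with leading constant one, and we find the exact number of draws needed. It also restores the correct variance in Bernstein–von Mises limits for bounded linear functionals, when the prior mass rate is faster than $n^{-1/4}$. The construction further leads to a dichotomy for the admissibility of pseudo-Bayes estimators of normal means.

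Several ingredients are known. Geometric pooling of opinions is reviewed by Genest and Zidek (1986), expanding an integer power of an integral is the replica device of statistical physics, and Scott et al. (2016) average draws from split data to approximate a posterior. Oracle inequalities with leading constant one are known for tempered point estimators (Catoni, 2004; Leung and Barron, 2006; Dalalyan and Tsybakov, 2008). Those we know of for whole posterior distributions have a larger constant, or need convexity or a central condition (Gao, van der Vaart and Zhou, 2020; Grünwald and Mehta, 2020).

Let $x_1,x_2,\ldots$ be independent with density $f_0$, and write $x^n=(x_1,\ldots,x_n)$. Let $\Pi$ be a prior on densities, with $f(x)$ jointly measurable in $(f,x)$. Put

$$H^2(f)=\int(\sqrt f-\sqrt{f_0})^2,\qquad D(f)=\int f_0\log(f_0/f),$$

$$\mathcal L_n(f)=\prod_{i=1}^n f(x_i),\qquad D_n(f)=\frac1n\sum_{i=1}^n\log\frac{f_0(x_i)}{f(x_i)},$$

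and let $A_\varepsilon=\{f:H(f)>\varepsilon\}$ and $K_\eta=\{f:D(f)\le\eta\}$. Prior mass is measured by

$$r(t)=-\frac1t\log\int e^{-tD(f)}\,\Pi(\mathrm df)\ \le\ \eta+\frac1t\log\frac1{\Pi(K_\eta)}. \tag{1}$$

Thus $r(t)\to0$ as $t\to\infty$ under (A). In statements involving $f_0$ we assume $\Pi(D<\infty)>0$, but we do not assume (A) unless we say so. Densities are with respect to Lebesgue measure, and $\mathrm E$ denotes expectation over the data.

Section 2 constructs the pooled posterior and gives its risk bounds. Section 3 treats credible intervals, normal means, exponential weights and discrete priors.

## 2. A sequence of true posteriors

The pseudo-posterior with power $\alpha$ is

$$Q^n_\alpha(\mathrm df)=\frac{\mathcal L_n^\alpha(f)\,\Pi(\mathrm df)}{\int\mathcal L_n^\alpha(f)\,\Pi(\mathrm df)}.$$

For $\alpha\le1$ it is defined whenever $0<\int\mathcal L_n\,\mathrm d\Pi<\infty$. This holds a.s. under $f_0$, since $\Pi(D<\infty)>0$.

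Take positive weights with $\alpha_1+\cdots+\alpha_k=1$. For $\mathbf f=(f_1,\ldots,f_k)$ let

$$G=\prod_{j=1}^k f_j^{\alpha_j},\qquad \rho=\int G,\qquad p=G/\rho .$$

Hölder's inequality gives $\rho\le1$, and $p$ is a density when $\rho>0$. Define the prior

$$\Lambda_n(\mathrm d\mathbf f)=C_n^{-1}\,\rho^n\,\Pi(\mathrm df_1)\cdots\Pi(\mathrm df_k). \tag{2}$$

It is proper. Indeed $C_n\le1$, and by Fubini's theorem $C_n$ is the integral over $x^n$ of $\prod_j\int\mathcal L_n^{\alpha_j}\mathrm d\Pi$, which is positive wherever $\int\mathcal L_n\,\mathrm d\Pi$ is.

**Theorem 1.** Consider the Bayesian model in which $\mathbf f\sim\Lambda_n$ and, given $\mathbf f$, the observations $x_1,\ldots,x_n$ are independent with density $p$. For almost every $x^n$ with $\int\mathcal L_n\,\mathrm d\Pi>0$, the true posterior makes $f_1,\ldots,f_k$ independent, with $f_j\sim Q^n_{\alpha_j}$.

*Proof.* The factor $\rho^n$ in the prior cancels the normalising constants in the likelihood:

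$$\prod_{i=1}^n p(x_i)\,\Lambda_n(\mathrm d\mathbf f)=C_n^{-1}\,1\{\rho>0\}\prod_{j=1}^k\mathcal L_n^{\alpha_j}(f_j)\,\Pi(\mathrm df_j).$$

The indicator can be dropped for almost every $x^n$, because $\prod_iG(x_i)$ integrates over $x^n$ to zero when $\rho=0$. ∎

Taking weights $\alpha$ and $1-\alpha$ shows that every pseudo-posterior with $\alpha<1$ is a marginal of a true posterior. From now on we take $\alpha_j=1/k$ and write $Q^n=Q^n_{1/k}$. The true posterior of the sampling density $p$ is denoted by $P^n_k$ and called the pooled posterior. Simulating from it needs $k$ independent draws from $Q^n$ and one normalisation, and never the constant $C_n$.

The prior has a simple meaning. For $k=2$, $\rho$ is the Hellinger affinity of $f_1$ and $f_2$, so (2) favours densities on which two independent draws from $\Pi$ nearly agree. Very diffuse regions of the prior, which are the ones able to track the data, lose weight without the data being consulted.

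*Remark.* The dependence on $n$ disappears if the sample size is also modelled. For any distribution $\gamma$ on $(0,\infty)$, take the single proper prior proportional to

$$e^{-\tau(1-\rho)}\,\gamma(\mathrm d\tau)\,\Pi(\mathrm df_1)\cdots\Pi(\mathrm df_k),$$

and let the observations form a Poisson process with intensity $\tau G$. The likelihood is proportional to $e^{-\tau\rho}\tau^n\prod_iG(x_i)$. The terms in $\rho$ again cancel, and the posterior of $p$ is $P^n_k$ whatever the observed $n\ge1$.

Two lemmas are needed for the risk bounds.

**Lemma 1.** Suppose $\rho>0$ and let $\bar f=k^{-1}\sum_jf_j$. Then

$$H^2(p)\le2\sum_jH^2(f_j),\qquad \int|p-\bar f|\le4\sum_jH^2(f_j), \tag{3}$$

$$D(p)=k^{-1}\sum_jD(f_j)+\log\rho . \tag{4}$$

*Proof.* Let $m$ and $M$ be the pointwise minimum and maximum of $f_1,\ldots,f_k$. Since $m\le G\le M$,

$$\int(\sqrt G-\sqrt{f_0})^2\le\sum_jH^2(f_j).$$

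With $a=\int\sqrt{pf_0}\in[0,1]$, the squared $L_2$ distance from $\sqrt{f_0}$ to the line spanned by $\sqrt G$ is $1-a^2$. Also $H^2(p)=2(1-a)\le2(1-a^2)$, which gives the first bound.

Since $G\le\bar f$ and $G\le p$, we have $\int|p-\bar f|\le2(1-\rho)=2\int(\bar f-G)$. We claim that $\bar f-G\le(\sqrt M-\sqrt m)^2$ (Shisha and Mond, 1967). This is clear where $m=0$. Elsewhere let $h\le G$ be the harmonic mean of the $f_j$. Averaging $f_j+mM/f_j\le m+M$ gives

$$\bar f-h\le m+M-(h+mM/h)\le(\sqrt M-\sqrt m)^2.$$

The last expression is at most $2\sum_j(\sqrt{f_j}-\sqrt{f_0})^2$, which gives the second bound. Identity (4), a decomposition used by Heskes (1998), follows on taking logarithms in the definition of $p$. ∎

**Lemma 2.** Let $t=n/k$ and $J_n=-t^{-1}\log\int e^{-tD_n}\mathrm d\Pi$. Then $\int D_n\,\mathrm dQ^n\le J_n$ a.s., and $\mathrm EJ_n\le r(t)$.

*Proof.* As $Q^n\propto e^{-tD_n}\Pi$, we have $\int e^{tD_n}\mathrm dQ^n\le e^{tJ_n}$, and Jensen's inequality gives the first claim. For the second, let $\nu$ be the probability measure proportional to $e^{-tD}\Pi$. Then

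$$e^{-tJ_n}\ge e^{-tr(t)}\int e^{-t(D_n-D)}\,\mathrm d\nu ,$$

so $J_n\le r(t)+\int(D_n-D)\,\mathrm d\nu$. The last term has mean zero, since $\mathrm E|D_n|\le D+2$ and $\int D\,\mathrm d\nu<\infty$. ∎

**Theorem 2.** For every prior $\Pi$ and every $k\ge2$,

$$\mathrm E\int H^2\,\mathrm dP^n_k\le2k\,r(n/k).$$

Under (A), with probability one, $P^n_k(A_\varepsilon)\to0$ exponentially fast for every $\varepsilon>0$.

*Proof.* We first bound $Q^n$, following WH and T. Zhang (2006). Put $\alpha=1/k\le\frac12$ and $t=n\alpha$. Integrating

$$f^\alpha f_0^{1-\alpha}\le2\alpha\sqrt{ff_0}+(1-2\alpha)f_0$$

gives $\int f^\alpha f_0^{1-\alpha}\le1-\alpha H^2(f)$, and hence $\mathrm Ee^{-tD_n(f)}\le e^{-tH^2(f)}$. By Jensen's inequality,

$$t\int H^2\,\mathrm dQ^n\le\log\int e^{tH^2-tD_n}\,\mathrm d\Pi+tJ_n .$$

The first term on the right has mean at most zero, so

$$\mathrm E\int H^2\,\mathrm dQ^n\le r(n/k). \tag{5}$$

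Theorem 1 and (3) now give the risk bound.

They also give $P^n_k(A_\varepsilon)\le kQ^n(A_\delta)$ with $\delta=\varepsilon/\sqrt{2k}$. By Markov's inequality and the Borel–Cantelli lemma, $\int_{A_\delta}e^{-tD_n}\mathrm d\Pi\le e^{-t\delta^2/2}$ a.s. for large $n$. Jensen's inequality on $K_\eta$ and the strong law give $\int e^{-tD_n}\mathrm d\Pi\ge e^{-2t\eta}$ a.s. for large $n$. Take $\eta=\delta^2/8$. ∎

By (1), the pooled posterior contracts at rate $\varepsilon_n$ as soon as $\Pi(K_{\varepsilon_n^2})\ge e^{-n\varepsilon_n^2}$. This applies equally to Pólya trees, mixtures and the prior in the counter-example of Barron et al. (1999). In an exponential family, of finite or infinite dimension, pooling simply averages the natural parameters.

By (4), pooling also lowers the Kullback–Leibler loss, by the amount $-\log\rho$. The next theorem shows that with enough draws this gain pays for all the overfitting of $Q^n$. Its assumption holds, for example, on $[0,1]$ when $f_0$ is bounded and the densities in the model have a common positive lower bound. The model may be misspecified and non-convex, and it needs no upper bound or entropy condition.

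**Theorem 3.** Suppose that $f_0\le Bf$ for $\Pi$-almost all $f$, and that $k\ge2B+1$. Then for every $n\ge1$,

$$\mathrm E\int D\,\mathrm dP^n_k\le r\Big(\frac{n+1}k\Big).$$

In particular, if $\Pi$ puts masses $\pi_l$ on densities $g_l$, then

$$\mathrm E\int D\,\mathrm dP^n_k\le\inf_l\Big\{D(g_l)+\frac{k\log(1/\pi_l)}{n+1}\Big\}. \tag{6}$$

*Proof.* Introduce a further observation $x=x_{n+1}$, and regard

$$U=\{Bf(x)/f_0(x)\}^{1/k}\ge1$$

as a random variable under $f\sim Q^n$. Write $\langle\cdot\rangle$, var and cov for moments under $Q^n$. For almost all $x$ we have $\langle U^k\rangle<\infty$, and $Q^{n+1}$ has density $U/\langle U\rangle$ with respect to $Q^n$. The improvement in fit at $x$ from including $x$ in the sample is therefore

$$\Delta=\int\log\frac{f_0(x)}{f(x)}\,\mathrm dQ^n-\int\log\frac{f_0(x)}{f(x)}\,\mathrm dQ^{n+1}=\frac{k\operatorname{cov}(U,\log U)}{\langle U\rangle}.$$

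On $[1,\infty)$ the logarithm is increasing with slope at most one, so $0\le\Delta\le k\operatorname{var}U$. On the same interval the second derivative of $u^k$ is at least $k(k-1)$, so

$$\langle U^k\rangle-\langle U\rangle^k\ge\tfrac12k(k-1)\operatorname{var}U .$$

Combining these,

$$f_0(x)\,\Delta\le\frac{2B}{k-1}\Big\{\langle f(x)\rangle-\langle f^{1/k}(x)\rangle^k\Big\}.$$

The expression in braces is non-negative for all $x$. Its integral over $x$ is $1-\bar\rho$, where $\bar\rho$ is the mean of $\rho$ for $k$ independent draws from $Q^n$. As $2B\le k-1$, we obtain $\mathrm E(\Delta\mid x^n)\le1-\bar\rho$.

Now use (4) and $\log\rho\le\rho-1$:

$$\mathrm E\int D\,\mathrm dP^n_k\le\mathrm E\int D\,\mathrm dQ^n-\mathrm E(1-\bar\rho)\le\mathrm E\int D\,\mathrm dQ^n-\mathrm E\Delta .$$

All terms are finite, since $0\le D\le\log B$. Because $x_{n+1}$ is independent of $Q^n$, the right side equals

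$$\mathrm E\int\log\frac{f_0(x_{n+1})}{f(x_{n+1})}\,\mathrm dQ^{n+1}=\mathrm E\int D_{n+1}\,\mathrm dQ^{n+1}.$$

The equality here uses the symmetry of $Q^{n+1}$ in the observations, as in Catoni's (2004) analysis of Gibbs estimators. Lemma 2 completes the proof. ∎

The threshold $2B+1$ is exact, and pooling cannot be dispensed with.

**Theorem 4.** Let $B>1$. Let $T^n$ be either $P^n_k$ with $k<2B+1$, or $Q^n_\alpha$ with any fixed $\alpha>0$. Then there is no constant $C$ such that

$$\mathrm E\int D\,\mathrm dT^n\le\min\{D(f_+),D(f_-)\}+C/n$$

for all $n$, all priors $\Pi=\frac12\delta_{f_+}+\frac12\delta_{f_-}$ on densities on $[0,1]$, and all $f_0\le B\min(f_+,f_-)$.

*Proof.* Consider $P^n_k$ first. Choose $b\in[1,B)$ with $k<2b+1$. Let $I=[0,1/(2b))$, and let $u$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. For fixed $s,z>0$ put

$$f_\pm=1\pm\frac{s\,u}{\sqrt{2n}},\qquad f_0=b\big(1+z\sqrt{2/n}\;u\big)\ \text{ on }I,$$

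with $f_0$ constant off $I$. This constant is at most one, so $f_0\le B\min(f_+,f_-)$ for large $n$.

By the central limit theorem, $S_n=\sum_i\log\{f_+(x_i)/f_-(x_i)\}$ converges in law to $S\sim\mathrm N(zs,s^2)$. Also

$$n\{D(f_-)-D(f_+)\}=\mathrm ES_n\to zs .$$

We have $Q^n(\{f_+\})=q(S_n)$, where $q(v)=1/(1+e^{-v/k})$. If a fraction $\lambda$ of the $k$ draws equal $f_+$, Taylor expansion gives

$$n\log\rho\to-s^2\lambda(1-\lambda)/(2b).$$

Given the data, $k\lambda$ is binomial, so $\lambda(1-\lambda)$ has mean $(1-1/k)q(1-q)$. By (4),

$$n\Big\{\mathrm E\int D\,\mathrm dP^n_k-D(f_+)\Big\}\to zs\,\mathrm E\{1-q(S)\}-\frac{(k-1)s^2}{2bk}\,\mathrm E\big[q(S)\{1-q(S)\}\big].$$

Divide this limit by $s$ and let $s\to\infty$. Since $\int q(1-q)\,\mathrm dv=k$, dominated convergence gives

$$z\{1-\Phi(z)\}-\frac{k-1}{2b}\,\phi(z),$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. This is positive for large $z$, because $z\{1-\Phi(z)\}/\phi(z)\to1$ and $k-1<2b$. Hence $n$ times the excess risk can be made arbitrarily large.

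For $Q^n_\alpha$ take $b=1$ and $q(v)=1/(1+e^{-\alpha v})$. The same calculation applies without the negative term. ∎

The statement about $Q^n_\alpha$ reflects the known weakness of procedures confined to a non-convex model; see Juditsky, Rigollet and Tsybakov (2008). It includes $\alpha=1$, the true posterior under $\Pi$ itself.

## 3. Illustrations

**3.1 Credible intervals.** Let $\psi(f)=\int af$ with $a$ bounded. L'Huillier et al. (2023) give conditions under which $Q^n_\alpha$ satisfies a Bernstein–von Mises theorem for $\psi$, with the efficient variance inflated by $1/\alpha$. Pooling removes the inflation.

**Theorem 5.** Let $k\ge2$ and suppose $r(n/k)=o(n^{-1/2})$. Suppose that, for some statistics $\widehat\psi_n$, the law of $\sqrt n\{\psi(f)-\widehat\psi_n\}$ under $Q^n$ converges weakly in probability to $\mathrm N(0,kV)$. Then the law of $\sqrt n\{\psi(p)-\widehat\psi_n\}$ under $P^n_k$ converges weakly in probability to $\mathrm N(0,V)$.

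*Proof.* By (3) and (5), the mean of $|\psi(p)-\psi(\bar f)|$ over data and draws is at most $4k\|a\|_\infty r(n/k)=o(n^{-1/2})$. Moreover $\sqrt n\{\psi(\bar f)-\widehat\psi_n\}$ is the average of $k$ conditionally independent variables, each with limit $\mathrm N(0,kV)$. ∎

If also $\sqrt n\{\widehat\psi_n-\psi(f_0)\}\to\mathrm N(0,V)$ with $V>0$, equal-tailed credible intervals from $P^n_k$ have asymptotically their nominal coverage.

**3.2 Normal means.** Let $y\sim\mathrm N_d(\theta,I)$ be a single observation and let $\Pi$ be any probability distribution on $\mathbb R^d$. For $\alpha>0$ let $m_\alpha(y)$ be the mean of

$$Q_\alpha(\mathrm d\theta)\propto\exp(-\tfrac12\alpha\|y-\theta\|^2)\,\Pi(\mathrm d\theta).$$

Let $\mathcal S(\Pi)$ be the set of $\alpha$ for which $m_\alpha$ is admissible for $\theta\in\mathbb R^d$ under squared error loss. WH noticed that their Pólya tree estimator is a true Bayes estimator for a different prior. In the normal model this always happens at their power $\frac12$, and for non-Gaussian priors it happens only at isolated powers.

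**Theorem 6.**

(i) For every $\Pi$, the set $\mathcal S(\Pi)$ contains $1,\frac12,\frac13,\ldots$.

(ii) If $\Pi$ is Gaussian, possibly degenerate, then $\mathcal S(\Pi)=(0,\infty)$.

(iii) If $\Pi$ is not Gaussian, then $\mathcal S(\Pi)$ consists of rational numbers, and only finitely many lie in any compact subset of $(0,\infty)$.

*Proof.* Pooling the densities $\mathrm N_d(\theta_j,I)$ gives $\mathrm N_d(\bar\theta,I)$, with

$$\rho=\exp\Big(-\frac1{2k}\sum_j\|\theta_j-\bar\theta\|^2\Big).$$

By Theorem 1, $m_{1/k}$ is the true posterior mean of $\bar\theta$ under a proper prior. The Bayes risk is at most $d$, the risk of $y$. So $m_{1/k}$ is the almost everywhere unique Bayes estimator, and (i) follows. If $\Pi=\mathrm N_d(\mu,\Sigma)$, then $m_\alpha$ is the Bayes estimator for $\mathrm N_d(\mu,\alpha\Sigma)$, which gives (ii).

For (iii), write $z\cdot w=\sum_iz_iw_i$ for $z,w\in\mathbb C^d$, without conjugation, and define

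$$L_\alpha(z)=\int\exp(z\cdot\theta-\tfrac12\alpha\|\theta\|^2)\,\Pi(\mathrm d\theta).$$

This is holomorphic in $(\alpha,z)$ for $\operatorname{Re}\alpha>0$, and $m_\alpha(y)=(\nabla L_\alpha/L_\alpha)(\alpha y)$. The proof studies the complex zeros of $L_\alpha$.

*Step 1. If $\alpha\in\mathcal S(\Pi)$ and $L_\alpha$, restricted to some complex line, has a zero of finite order $j$, then $j/\alpha$ is an integer.*

Brown (1971, Theorem 3.1.1) shows that an admissible estimator equals $\nabla\log M$ almost everywhere, where

$$M(y)=\int\exp(y\cdot\theta-\tfrac12\|\theta\|^2)\,F(\mathrm d\theta)$$

for a non-zero measure $F$ such that $M$ is finite on $\mathbb R^d$. Such an $M$ extends to an entire function, and by analytic continuation

$$L_\alpha(\alpha y)\,\nabla M(y)=M(y)\,(\nabla L_\alpha)(\alpha y),\qquad y\in\mathbb C^d .$$

Near a point where $L_\alpha(\alpha y)\neq0$, it follows that $M$ is a constant multiple of a branch of $L_\alpha(\alpha y)^{1/\alpha}$. The constant is not zero, since $M$ does not vanish identically.

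Let $\ell(s)=L_\alpha(z+sv)$ have a zero of order $j$ at $s=0$. Then $h(s)=M\{(z+sv)/\alpha\}$ is entire and not identically zero, and $h'/h=\alpha^{-1}\ell'/\ell$. Comparing residues shows that $j/\alpha$ is the order of the zero of $h$.

*Step 2. Fix $\alpha_0>0$ and write $L=L_{\alpha_0}$. There is a zero $z$ of $L$ at which the lowest homogeneous term of $w\mapsto L(z+w)$ is $c(v\cdot w)^j$, with $c\ne0$, $j\ge1$ and $v\cdot v=1$.*

Let $Z$ be the zero set of $L$, and note that $|L(z)|\le\exp\{\|z\|^2/(2\alpha_0)\}$. If $Z$ were empty, Hadamard's theorem would make $s\mapsto L(se)$ the exponential of a polynomial of degree at most two, for every real $e$. The distribution proportional to $e^{-\alpha_0\|\theta\|^2/2}\Pi(\mathrm d\theta)$ would then be Gaussian, and so would $\Pi$. Hence $Z$ is non-empty. It is closed and contains no real point.

For real $x$ let $\delta(x)$ be its distance to $Z$, attained at $z$ say. Suppose that $(z-x)\cdot(z-x)=0$. Taking real parts gives

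$$\|\operatorname{Re}z-x\|=\|\operatorname{Im}z\|=\delta(x)/\sqrt2 .$$

Moving from $x$ to $\operatorname{Re}z$ is then a step of length $\delta(x)/\sqrt2$ which divides $\delta$ by at least $\sqrt2$. If this could be repeated indefinitely, the points would converge to a real point of $Z$. So we may choose $x$ and a nearest zero $z$ for which $v=\overline{z-x}$ satisfies $v\cdot v\ne0$.

Let $P$, of degree $j$, be the lowest homogeneous term of $L(z+\cdot)$. Then $\tau^{-j}L(z+\tau w)\to P(w)$ locally uniformly as $\tau\downarrow0$. For $w$ in a compact subset of $\{\operatorname{Re}(v\cdot w)<0\}$ and small $\tau$, the point $z+\tau w$ lies in the open ball of radius $\delta(x)$ about $x$, where $L$ has no zeros. By Hurwitz's theorem $P$ has no zeros in this half-space, and by homogeneity it has none where $v\cdot w\ne0$. On the hyperplane $v\cdot w=1$ it is thus a polynomial without zeros, hence a constant. Therefore $P(w)=c(v\cdot w)^j$. Rescaling $v$ makes $v\cdot v=1$.

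In particular $s\mapsto L(z+sv)$ has a zero of order $j$. By Step 1, $\alpha_0$ can belong to $\mathcal S(\Pi)$ only if it is rational.

*Step 3. The point $\alpha_0$ is not a limit point of $\mathcal S(\Pi)$.*

We use the splitting of multiple zeros under the heat equation, familiar in one variable (see Polymath, 2019). We have $\partial_\alpha L_\alpha=-\frac12\nabla^2L_\alpha$. Let $P_b$ be the homogeneous term of degree $b$ in $L(z+\cdot)$. Taylor expansion in both variables shows that the coefficient of $\tau^b$ in the holomorphic function $L_{\alpha_0+\tau^2}(z+\tau w)$ is $(e^{-\nabla^2/2}P_b)(w)$. Consequently, as $\tau\to0$ in $\mathbb C$,

$$\tau^{-j}L_{\alpha_0+\tau^2}(z+\tau sv)\to c\,\mathrm{He}_j(s)$$

locally uniformly in $s$, where $\mathrm{He}_j$ is the Hermite polynomial. Its zeros are simple.

Take $\tau$ real or imaginary. Hurwitz's theorem shows that $L_\alpha$ has a simple zero on a complex line for every real $\alpha\ne\alpha_0$ near $\alpha_0$. By Step 1, such an $\alpha$ lies in $\mathcal S(\Pi)$ only if $1/\alpha$ is an integer. These values do not accumulate at $\alpha_0$, and (iii) follows. ∎

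For example, give the coordinates independent priors $(1-w)\delta_0+w\mathrm N(0,\sigma^2)$, with $0<w<1$ and $\sigma>0$. Along a coordinate axis $L_\alpha$ is proportional to $1+ce^{bs^2}$ with $b,c>0$, and its zeros are simple. Hence $\mathcal S(\Pi)$ is exactly $\{1,\frac12,\frac13,\ldots\}$. The power $0.5$ is admissible, while $0.49$, $0.51$ and $0.99$ are not.

Other rational values can occur in (iii). If $d=1$ and $e^{-\theta^2/3}\Pi(\mathrm d\theta)$ is proportional to the binomial $(2,\frac12)$ law, then $m_{2/3}$ is the derivative of $\log(1+e^{2y/3})^3$. This is the Bayes estimator for a prior on four points.

**3.3 Exponential weights.** In the same model, $m_{1/2}$ is the exponentially weighted aggregate of Dalalyan and Tsybakov (2008), at their temperature of four times the noise variance. Theorem 6 shows that it is a proper Bayes estimator and is admissible. With one more draw the oracle inequality extends from the mean to the whole true posterior, and no analogue of the bound $B$ is needed.

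**Theorem 7.** Let $y\sim\mathrm N_d(\theta_0,I)$ and let $P_k$ be the pooled posterior. For every $\Pi$, every $\theta_0$ and every $k\ge3$,

$$\mathrm E\int\|\theta-\theta_0\|^2\,P_k(\mathrm d\theta)\le-2k\log\int\exp\Big(-\frac{\|\theta-\theta_0\|^2}{2k}\Big)\Pi(\mathrm d\theta).$$

*Proof.* We extend the calculation of Leung and Barron (2006). Let $m=m_{1/k}$, let $V$ be the trace of the covariance matrix of $Q_{1/k}$, and put $W=\int\|y-\theta\|^2\,\mathrm dQ_{1/k}$. Then $\|m-y\|^2=W-V$ and $\operatorname{div}m=V/k$. The first part of Lemma 2 shows that $W$ grows at most quadratically in $y$, so Stein's identity applies. The risk is

$$\mathrm E\|m-\theta_0\|^2+\mathrm EV/k=\mathrm EW-d-(1-3/k)\,\mathrm EV\le\mathrm EW-d .$$

Finally $\mathrm EW-d=2\,\mathrm E\int D_1\,\mathrm dQ_{1/k}\le2r(1/k)$ by Lemma 2, with $D(\theta)=\frac12\|\theta-\theta_0\|^2$. ∎

**3.4 Discrete priors.** There is a second exact representation, which stays inside the original model and uses one prior for all $n$. The price is that this prior is drawn at random before the data are seen.

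Fix $0<\alpha<1$. Let $(w_l,g_l)$ be the points of a Poisson process with intensity $\alpha w^{-1-\alpha}\mathrm dw\,\Pi(\mathrm dg)$. Put $\widetilde\Pi=\sum_lw_l\delta_{g_l}/\sum_lw_l$, the normalised stable process of Kingman (1975), and denote its law by $\mathrm{St}_\alpha(\Pi)$. The following is a Bayesian reading of an invariance property known in spin glass theory (Ruelle, 1987; Bolthausen and Sznitman, 1998).

**Theorem 8.** For any data set for which $Q^n_\alpha$ is defined, the true posterior $\widetilde\Pi^n$ based on $\widetilde\Pi$ has law $\mathrm{St}_\alpha(Q^n_\alpha)$. Its average over the choice of prior is $Q^n_\alpha$.

*Proof.* Bayes' theorem sends $(w,g)$ to $(w\mathcal L_n(g),g)$ and discards points of weight zero. By the mapping theorem the image is a Poisson process with intensity $\alpha w^{-1-\alpha}\mathrm dw\,\mathcal L_n^\alpha(g)\Pi(\mathrm dg)$. Dividing all weights by $(\int\mathcal L_n^\alpha\mathrm d\Pi)^{1/\alpha}$ leaves the normalised measure unchanged and turns the second factor into $Q^n_\alpha$. The locations are then independent draws from $Q^n_\alpha$, independent of the weights. ∎

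So, for any data law and any sets $E_n$, we have $Q^n_\alpha(E_n)\to0$ in probability if and only if $\widetilde\Pi^n(E_n)\to0$ in probability, jointly over the data and the independently drawn prior. For $\alpha=\frac12$ the ordered prior masses are of order $l^{-2}$, the boundary case of Walker's (2004) square-root summability condition. This links the square root taken of the prior masses there to the square root taken of the likelihood in WH.

## 4. Discussion

The protection given by tempering does not require leaving Bayesian inference. At powers $1/k$ it can be obtained exactly from the prior (2), and the resulting true posterior never has larger Kullback–Leibler risk than the pseudo-posterior. Theorems 3 and 4 show that the improvement can change the order of the excess risk. Theorem 6 adds a reason to regard the temperature $1/\alpha$ as a number of draws rather than as a continuous tuning constant.

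The results have limits. They do not make the true posterior under $\Pi$ itself consistent, which is false in general. With a fixed sample size the prior (2) depends on $n$. It is supported on geometric means, which leave the original model unless that model is closed under pooling. Theorem 3 is a bound in expectation, and choosing $k$ for it requires an upper bound on $B$. We do not know whether a prior on $k$ can adapt to an unknown $B$ while keeping the leading constant one.
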